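# Exact Minimax Regret with Unbounded Weights and Limited Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Under logarithmic loss, logistic regression with unbounded $d$-dimensional weights has minimax regret of order $d\log T$ if all $T$ feature vectors are known in advance. The regret is linear in $T$ if they arrive one at a time. We determine what happens in between, when the learner sees the features only some rounds ahead.

For every class of pseudo-dimension $d$, the regret is at most the logarithm of the number of sets of rounds that meet each lookahead window in at most $d$ points. Generalized linear experts with offsets attain this bound exactly. This extends the Sauer–Shelah lemma and Cover's counting theorem to adaptively chosen features. Without offsets, and with features announced in $k$ batches of length $L$, the regret for every symmetric link is
$$\log\binom{L}{\le d}+(k-1)\log\Big[\tfrac12\binom{L+1}{\le d}\Big]$$
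up to an additive $1/\binom{L}{\le d}$, for all $d,k,L$. Finally, for logistic, probit and similar links in fixed dimension $d\ge2$, we find the regret within $O(k)$ for every weight bound $1\le R\le\infty$. It has phase transitions at $R=L^{k-1}$ and $R=L^k$, and again when $\log R$ reaches these two values.

## 1 Introduction

Knowing the features in advance changes sequential prediction completely once the weights of the experts are large. For experts $p(\langle w,x\rangle)$ with $\|w\|\le R$, the classical regret bound $\frac d2\log(TR^2)+O(1)$ (Kakade and Ng, 2005) grows without limit in $R$. For a known design the regret stays $O(d\log T)$ even at $R=\infty$ (Qian et al., 2024; Drmota et al., 2026; Chardon et al., 2026). Szpankowski (2026) described the approach to this plateau for a known uniform random design. There the regret is $\frac d2\log T+\frac{d-2}2\log R+O(\log\log T)$ almost up to $R=T$.

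These results leave open how much of the future a learner must see to cope with large weights, and why the transition occurs at $R=T$. We answer both questions. Each time the adversary may react to the labels, unbounded weights cost almost the full worst-case fixed design regret again. With $k$ batches, the transition moves from $R=T$ to $R=T^k$.

We first describe the game. An expert is a function $h:\mathcal X\to[0,1]$, and we write $h(1|x)=h(x)$ and $h(-1|x)=1-h(x)$. A *schedule* is a nondecreasing map $s:[T]\to[T]$ with $s(t)\le t$. In round $j$, nature announces all features $x_t$ with $s(t)=j$. The learner then chooses a positive distribution $q_j$ on $\{-1,1\}$, and nature reveals the label $y_j$. The pointwise regret against a class $\mathcal H$ is
$$\sum_{t=1}^T\log\frac1{q_t(y_t)}-\inf_{h\in\mathcal H}\sum_{t=1}^T\log\frac1{h(y_t|x_t)} .$$
Its minimax value, when both players see the whole past, is denoted by $r(\mathcal H,s)$.

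We call $I_t=\{s(t),\dots,t\}$ the *window* of round $t$. The main schedules are these:

- *fixed design*, $s(t)=1$;
- *sequential*, $s(t)=t$;
- *batches* of lengths $L_1,\dots,L_k$, where $s(t)$ is the first round of the batch containing $t$;
- a *sliding window* of length $L$, where $s(t)=\max\{1,t-L+1\}$.

An *$s$-tree* $\mathbf x$ specifies each $x_t$ as a function of $y_1,\dots,y_{s(t)-1}$. Put $P_h(y)=\prod_t h(y_t|x_t(y))$, which is a probability distribution on $\{-1,1\}^T$. The regret is given by a Shtarkov sum (see Section 3.1):
$$r(\mathcal H,s)=\log\sup_{\mathbf x}S(\mathcal H,\mathbf x),\qquad S(\mathcal H,\mathbf x)=\sum_{y\in\{-1,1\}^T}\sup_{h\in\mathcal H}P_h(y).\tag{1}$$

| Weight bound | Range | Coefficient of $\log T$ |
|---|---|---|
| $R=T^\alpha$ | $0\le\alpha\le k-1$ | $\frac d2+(d-1)\alpha$ |
| $R=T^\alpha$ | $k-1\le\alpha\le k$ | $\frac d2+\frac{d-1}2(\alpha+k-1)$ |
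| $R=T^\alpha$ | $\alpha\ge k$ | $(d-1)k+\frac12$ |
| $R=\exp(T^\gamma)$ | $\gamma\le k-1$ | $(d-1)k+\gamma+\frac12$ |
| $R=\exp(T^\gamma)$ | $k-1\le\gamma\le k$ | $(d-1)k+\frac{\gamma+k}2$ |
| $R=\exp(T^\gamma)$, or $R=\infty$ | $\gamma\ge k$ | $dk$ |

*Table 1: Growth of the regret of logistic and probit regression with $k$ equal batches ($d\ge2$, $\gamma>0$).*

**Summary of contributions.** There are three main results.

1. We find the exact worst-case regret over classes of pseudo-dimension $d$, for every horizon and schedule (Theorem 1). The matching construction reuses each coordinate of $w$ as soon as the label that consumed it becomes known.
2. We find the regret of generalized linear experts with $R=\infty$ for arbitrary batches (Theorem 2). The additive error is uniform in the dimension and in the number of batches. For a fixed design the regret is exactly $\log\sum_{i\le d}\binom Ti$.
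3. We determine the dependence on $R$ over the whole range $1\le R\le\infty$ (Theorem 3 and Table 1). As a consequence, the sequential regret for polynomially large $R$ is $\frac d2\log T+(d-1)\log R+O(1)$. Seeing $T/k$ rounds ahead saves only a bounded amount precisely when $R=O(T^{k-1})$.

**Related work.** Formula (1) is due to Shtarkov (1987) for a fixed design and to Liu et al. (2024) for the sequential schedule. Sequential bounds with a norm constraint appear in Kakade and Ng (2005), Foster et al. (2018), Shamir (2020) and Wu et al. (2022). Precise fixed design results for large weights were developed by Drmota et al. (2025, 2026) and Szpankowski (2026). Unknown i.i.d. features give a different intermediate model; see Wu and Szpankowski (2026).

The closest result is that of Chardon et al. (2026). Using hyperplane arrangements, they bound the fixed design logistic Shtarkov sum by $\sum_{i\le d}\binom Ti$, and they match the leading constant asymptotically. Our upper bounds for $R=\infty$ build on that reduction to counting, and we show that their bound is an equality.

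On the combinatorial side, Theorem 1 contains the bounds of Sauer (1972), Shelah (1972) and Cover (1965). For one-dimensional thresholds and a sliding window, it gives the delayed binary search recurrence of Ambainis et al. (2002). Its upper bound uses the order shattering identity of Anstee et al. (2002). Chase and Freitag (2022) prove other tree versions of the Sauer–Shelah lemma. Advance knowledge of the features under 0–1 loss is studied by Hanneke et al. (2023) and Raman and Tewari (2024). The lower bound in Theorem 3 uses multistage zooming, familiar from change-point estimation (Lan et al., 2009). We know of no earlier sharp log-loss result between the fixed design and sequential schedules.

## 2 Main results

Write $\binom m{\le d}=\sum_{i\le d}\binom mi$. The *pseudo-dimension* of $\mathcal H$ is the VC dimension of the sets $\{(x,z):z<h(x)\}$, $h\in\mathcal H$.

A *link* is a continuous distribution function $p$ with $p(u)+p(-u)=1$. Features lie in the Euclidean unit ball of $\mathbb R^d$, and
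$$\mathcal H_p^R=\{x\mapsto p(\langle w,x\rangle):\|w\|\le R\}.$$
We also consider features that carry a known offset $b\in\mathbb R$:
$$\mathcal H_p^{\rm off}=\{(x,b)\mapsto p(\langle w,x\rangle+b):w\in\mathbb R^d\}.$$
No $d+1$ affine functions on $\mathbb R^d$ realize all sign patterns (Dudley, 1978). Hence both classes have pseudo-dimension at most $d$.

Call $A\subseteq[T]$ *admissible* if $|A\cap I_t|\le d$ for all $t$. Let $N_d(s)$ be the number of admissible sets.

**Theorem 1.** *For every schedule $s$ and every class $\mathcal H$ of pseudo-dimension at most $d$,*
$$r(\mathcal H,s)\le\log N_d(s).$$
*Equality holds for $\mathcal H_p^{\rm off}$ with any link $p$. It also holds for the halfspaces $(x,b)\mapsto\mathbf 1\{\langle w,x\rangle+b>0\}$, $w\in\mathbb R^d$.*

The fixed design has $N_d(s)=\binom T{\le d}$, and the sequential schedule has $N_d(s)=2^T$. Without offsets the answer changes slightly, but it still does not depend on the link.

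**Theorem 2.** *Let $p$ be any link, let $d\ge1$, and let $s$ have batches of lengths $L_1,\dots,L_k$. Then*
$$r(\mathcal H_p^\infty,s)=\log\binom{L_1}{\le d}+\sum_{j=2}^k\log\Big[\frac12\binom{L_j+1}{\le d}\Big]+\epsilon,\qquad 0\le\epsilon\le\binom{L_1}{\le d}^{-1}.$$
*For $k=1$ we have $\epsilon=0$.*

For fixed $d,k$ and equal batches, the regret is therefore $kd\log L-k\log d!-(k-1)\log2+o(1)$. If instead $L\to\infty$ with $d/L\to\kappa$, the regret per round tends to the binary entropy of $\min\{\kappa,\frac12\}$. In high dimension, batching thus begins to help at $L=2d$.

For finite $R$ we need some regularity of $\ell=-\log p$.

**(P)** The function $\ell$ is finite, convex and $C^2$, and $\ell''$ is bounded. Moreover $|u|\ell''(u)\le C|\ell'(u)|$ for $u\le0$.

The logistic link satisfies (P). So does the probit link, for which $0<\ell''<1$ and $|\ell'(u)|\ge|u|$ when $u\le0$.

For $k$ batches of length $L$, so that $T=kL$, define
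$$Q=L^k,\qquad G(\rho)=\min\{\rho\sqrt L,\ \sqrt{\rho Q},\ Q\},\qquad \Lambda=1+\log\max\{1,R/Q\}.$$

**Theorem 3.** *Assume (P) and $d\ge2$. For all $k,L\ge1$ and $1\le R\le\infty$, the regret with $k$ batches of length $L$ is*
$$r(\mathcal H_p^R,s)=(d-1)\log G(R)+\log G(\Lambda)+O(k).$$
*The implied constant depends only on $d$ and $p$.*

Here $G(\rho)$ is essentially the number of positions in an interval of length $\rho$ that $k$ batches of noisy comparisons can tell apart. The direction of $w$ contributes $d-1$ intervals of length $R$, and $\log\|w\|$ contributes one of length $\Lambda$.

**Corollary 4.** *Assume (P), fix $d\ge2$ and $k$, and let $T=kL\to\infty$.*

*(i) The regret with $k$ batches grows as in Table 1. The regret with a sliding window of length $L$ differs from it by $O(1)$.*

*(ii) If $1\le R\le T^\alpha$ for a fixed $\alpha$, the sequential regret is $\frac d2\log T+(d-1)\log R+O(1)$. The regret with $k$ batches is within $O(1)$ of this if and only if $R=O(T^{k-1})$.*

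For $k=1$, the plateau at polynomial $R\ge T$ has height $(d-\frac12)\log T$. For fixed $d$, the coefficient $d$ is reached only at much larger weights.

**Corollary 5.** *For any link and a sliding window of length $L$,*
$$\log N_d(s)-d\lceil T/L\rceil\log2\le r(\mathcal H_p^\infty,s)\le\log N_d(s).$$
*For fixed $d$ and large $L$, every limit point of $r(\mathcal H_p^\infty,s)/T$ as $T\to\infty$ equals $\frac dL(\log L-\log\log L+O(1))$.*

We do not determine the exact value for sliding windows without offsets, nor the constant term in Theorem 3.

The upper bounds of Theorems 1 and 2 are proved in Section 3.2. The remaining parts of the theorems follow from the next three propositions. The corollaries are derived in Appendix B.

**Proposition 6.** *For every schedule and link, the regret of $\mathcal H_p^{\rm off}$ and that of halfspaces are at least $\log N_d(s)$. Furthermore,*
$$r(\mathcal H_p^\infty,s)\ge\log\sum_{A\ \rm admissible}2^{-|\{t\in A:\ |A\cap I_t|=d\}|}.\tag{2}$$
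*For batches, the lower bound $\epsilon\ge0$ of Theorem 2 holds.*

From now on $c,C$ are positive constants depending only on $d$ and $p$. We write $a\lesssim b$ for $a\le C^kb$. In particular $T\lesssim L$.

**Proposition 7.** *Assume (P), $d\ge2$ and $1\le R<\infty$. Every tree satisfies $S(\mathcal H_p^R,\mathbf x)\le CT^{d/2}R^{d-1}$. Every tree with $k$ batches of length $L$ satisfies $S(\mathcal H_p^R,\mathbf x)\lesssim G(R)^{d-1}G(\Lambda)$.*

**Proposition 8.** *Under the same assumptions, some tree with $k$ batches of length $L$ satisfies $S(\mathcal H_p^R,\mathbf x)\gtrsim G(R)^{d-1}G(\Lambda)$.*

Propositions 7 and 8, together with (1), give Theorem 3 for finite $R$. The case $R=\infty$ follows by taking the supremum over $R$.

## 3 Analysis and preliminary results

### 3.1 Shtarkov sums on trees

For $a_1,a_{-1}\ge0$ we have $\inf_q\max_y a_y/q(y)=a_1+a_{-1}$. Applying this from the last round backwards gives
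$$e^{r(\mathcal H,s)}=\sup_{(x_t)_{s(t)=1}}\sum_{y_1}\ \sup_{(x_t)_{s(t)=2}}\sum_{y_2}\cdots\sum_{y_T}\ \sup_h\prod_th(y_t|x_t).$$
Choosing the features separately for every label history is the same as choosing an $s$-tree. This proves (1).

We use two further facts. First, if $F$ is a finite set of weights and $\hat w(y)\in F$ is any decoder, then
$$S\ge\sum_yP_{\hat w(y)}(y)=\sum_{w\in F}P_w(\hat w=w).\tag{3}$$
Second, let $Z_1,\dots,Z_T$ be independent with distribution function $p$. For a label prefix define the open convex *cell*
$$K(y_1,\dots,y_j)=\{w\in\mathbb R^d:\ y_t(\langle w,x_t(y)\rangle+Z_t)>0\text{ for all }t\le j\}.$$
Since $p$ is symmetric and continuous,
$$\mathbb P(w\in K(y))=P_w(y).\tag{4}$$

### 3.2 The upper bounds in Theorems 1 and 2

The next identity is the order shattering identity of Anstee et al. (2002).

**Lemma 9.** *For $f:\{-1,1\}^T\to\{0,1\}$ and $A\subseteq[T]$, put $f_A=O_1O_2\cdots O_Tf$, where $O_t=\min_{y_t}$ if $t\in A$ and $O_t=\max_{y_t}$ otherwise. Then $\sum_yf(y)=\sum_Af_A$.*

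*Proof.* Apply the induction hypothesis to $f(1,\cdot)$ and $f(-1,\cdot)$. Then use $a+b=\max\{a,b\}+\min\{a,b\}$ for each subset of $\{2,\dots,T\}$. ∎

If $f_A=1$, the support of $f$ shatters $A$. So the lemma includes Pajor's inequality (Pajor, 1985): a family of sign patterns has no more members than shattered sets.

**Upper bound in Theorem 1.** Fix an $s$-tree. Keeping one nearly optimal expert for each $y$, we may assume that $\mathcal H$ is finite. Let $z_1,\dots,z_T$ be independent and uniform on $(0,1)$. Set $f(y)=1$ if some $h\in\mathcal H$ satisfies
$$y_t=1\iff z_t<h(x_t(y))\qquad\text{for all }t,$$
and $f(y)=0$ otherwise. A given $h$ satisfies this with probability $P_h(y)$. Hence $S\le\mathbb E\sum_yf(y)$. By Lemma 9, it suffices to show that $f_A=1$ forces $A$ to be admissible.

Consider the game in which the labels are chosen in order, by a minimizer in the rounds of $A$ and by a maximizer in the other rounds. If $f_A=1$, the maximizer has a strategy that ensures $f(y)=1$. Fix $t$, and fix any play of the rounds before $s(t)$ that follows this strategy. All features $x_j$ with $j\in I_t$ are now determined, because $s(j)\le s(t)$.

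The minimizer can still produce every pattern on $A\cap I_t$, and each resulting sequence has $f(y)=1$. Thus the points $(x_j,z_j)$, $j\in A\cap I_t$, are shattered. This gives $|A\cap I_t|\le d$. ∎

**Upper bound in Theorem 2.** Let $n_j$ be the expected number of label prefixes, ending with batch $j$, whose cell is nonempty. By (4) we have $S\le n_k$.

Condition on the variables $Z_t$ of the first $j-1$ batches, and fix a prefix through these batches with nonempty cell $K$. The features of batch $j$ are then fixed. By Pajor's inequality, the number of extensions with a nonempty cell is at most the number of subsets $B$ of the batch on which the points of $K$ realize all sign patterns.

For such a set $B$, the vectors $x_t$, $t\in B$, are linearly independent. Otherwise a nontrivial combination $\sum_B c_t(\langle w,x_t\rangle+Z_t)$ would be constant in $w$ and yet take both signs. In particular $|B|\le d$, and so $n_1\le\binom{L_1}{\le d}$.

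Suppose $|B|=d$. A convex set that meets every open orthant contains the origin. Therefore $K$ contains the solution $w_B$ of the equations $\langle w,x_t\rangle=-Z_t$, $t\in B$. The law of $w_B$ is symmetric about $0$. If $0\notin K$, convexity prevents $K$ from containing both $w_B$ and $-w_B$, so $\mathbb P(w_B\in K)\le\frac12$.

The cells are disjoint, so at most one of them contains $0$. Put
$$\beta_j=\binom{L_j}{\le d-1}+\frac12\binom{L_j}d=\frac12\binom{L_j+1}{\le d}.$$
We have shown that
$$n_j\le\beta_jn_{j-1}+\tfrac12\tbinom{L_j}d\le\beta_j(n_{j-1}+1)-1.$$
Hence $n_k+1\le\big(\binom{L_1}{\le d}+1\big)\prod_{j\ge2}\beta_j$. This is the claimed bound, including the case $k=1$. ∎

### 3.3 Proof of Proposition 6

The construction uses a queue of $d$ switches with alternating signs. The oldest switch that is still on determines the prediction. The times at which the switches go off are stored as digits in the logarithms of the coordinates of $w$.

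**The set attached to a label sequence.** Given $y$, we build $A=A(y)$ from left to right. At round $t$ let
$$m_t=|A\cap[1,s(t))|,\qquad\mu_t=|A\cap[1,t)|.$$
Call round $t$ *blocked* if $\mu_t=m_t+d$. Put $t$ into $A$ if it is not blocked and $y_t\ne(-1)^{\mu_t}$.

Since $s$ is nondecreasing, induction shows that $|A\cap I_t|=\mu_{t+1}-m_t\le d$. So $A$ is admissible. Conversely, let $A$ be admissible. The sequences with $A(y)=A$ are exactly those satisfying
$$y_t=(-1)^{\mu_{t+1}}\quad\text{in every unblocked round},\tag{5}$$
with arbitrary labels in the blocked rounds.

**Weights and features.** For $1\le j\le T+d$, let $\tau_j$ be the $j$th element of $A$, or $T+1$ if there is none. Let $M$ be large and put $\Delta_j=M^{T+d+1-j}$. Congruences below are modulo $d$, and $e_{(j)}$ is the basis vector whose index is congruent to $j$. Define $w=w(y)$ and auxiliary vectors $v_{j,t}$ by
$$\log w_i=\sum_{j\equiv i}\Delta_j(\tau_j-\tfrac12),\qquad v_{j,t}=\exp\Big(-\Delta_jt-\sum_{i<j,\ i\equiv j}\Delta_i(\tau_i-\tfrac12)\Big)e_{(j)}.$$
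The features and offsets are
$$x_t=\sum_{j=m_t+1}^{m_t+d}(-1)^{j-1}v_{j,t},\qquad b_t=(-1)^{m_t+d}M.$$
They involve only $m_t$ and the times $\tau_i$ with $i\le m_t$. These are determined by the labels before round $s(t)$, so we have an $s$-tree. Also $\|x_t\|\le de^{-M}\le1$.

**The likelihood as $M\to\infty$.** We have
$$\log\langle w,v_{j,t}\rangle=\Delta_j\big(\tau_j-t-\tfrac12+O(1/M)\big).$$
If $j\le\mu_{t+1}$, then $\tau_j\le t$, and $\langle w,v_{j,t}\rangle\to0$. If $j>\mu_{t+1}$, then $\langle w,v_{j,t}\rangle$ lies between $e^{\Delta_j/3}$ and $e^{(T+1)\Delta_j}$. In that case it dominates $M$ and all terms of larger index. There are two cases.

- If $|A\cap I_t|<d$, the term $j=\mu_{t+1}+1$ dominates. The round is unblocked, so by (5) this term has sign $y_t$. The probability of $y_t$ tends to $1$, with or without the offset.
- If $|A\cap I_t|=d$, then $\langle w,x_t\rangle\to0$. Without the offset, the probability of $y_t$ tends to $\frac12$. With the offset, it tends to $1$ provided $y_t=(-1)^{\mu_{t+1}}$.

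With offsets, each admissible set thus yields a different sequence $y_t=(-1)^{\mu_{t+1}}$ whose likelihood tends to $1$. For halfspaces the likelihood equals $1$ once $M$ is large. This gives the bound $\log N_d(s)$.

Without offsets, sum the limiting likelihoods over all $y$ with $A(y)=A$. A blocked round contributes the factor $\frac12+\frac12=1$. A round $t\in A$ with $|A\cap I_t|=d$ contributes $\frac12$. Every other round contributes $1$. This proves (2).

For batches, the sum in (2) factors as $\prod_{j\ge1}\beta_j$. We improve the first factor by symmetry. Take $x_1=e_1$, and run the construction on rounds $2,\dots,T$ with the labels $y_1y_t$ and the weight $y_1w$. The features of the first batch depend on no labels, so this is still an $s$-tree. Since $w_1\to\infty$, the probability of $y_1$ tends to $1$. The first factor becomes $2\cdot\frac12\binom{L_1}{\le d}$, as required. ∎

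### 3.4 Proof of Proposition 7

#### 3.4.1 Estimates on a slice

The next two lemmas are proved in Appendix A. The second is a form of Aleksandrov's maximum principle.

**Lemma 10.** *Under (P), $p'>0$ everywhere and $\int p\ell''<\infty$. For $u\ge0$ we have $p(-u)+|\ell'(u)|+\ell''(u)\le Ce^{-cu}$.*

**Lemma 11.** *If $\Psi:\mathbb R^n\to\mathbb R$ is $C^2$ and strongly convex, and $f=e^{-\Psi}$, then*
$$(\max f)^2\le C_n\int f\cdot\int f\det\nabla^2\Psi .$$

They bound the Shtarkov sum when one coordinate of $w$ is fixed and acts as an offset.

**Lemma 12.** *Let $1\le n\le d$ and $\rho\ge\frac12$. Consider the experts $(a,b)\mapsto p(\langle v,a\rangle+b)$ with $v\in[-\rho,\rho]^n$, on features with $\|a\|\le1$. Their Shtarkov sum satisfies $S\le C(\rho\sqrt T)^n$ on every tree. It satisfies $S\lesssim G(\rho)^n$ on every tree with $k$ batches of length $L$.*

*Proof.* Put $u_t=y_t(\langle v,a_t\rangle+b_t)$, and define
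$$\Psi_y(v)=\|v\|^2/\rho^2+\sum_t\ell(u_t),\qquad f_y=e^{-\Psi_y}.$$
Then $S\le e^n\sum_y\max f_y$ and $\sum_y\int f_y=(\pi\rho^2)^{n/2}$. Lemma 11 and the Cauchy–Schwarz inequality give
$$S^2\le C\rho^nD,\qquad D=\sum_y\int f_y\det\nabla^2\Psi_y\,dv.\tag{6}$$
Since $\ell''$ is bounded, the determinant is at most $CT^n$. Hence $D\le CT^n\rho^n$, which proves the first claim.

For batches, Theorem 1 gives $S\le(L+1)^{nk}\lesssim Q^n$. It remains to show that $D\lesssim Q^n$, because (6) then gives $S\lesssim(\rho Q)^{n/2}$. By the Cauchy–Binet formula,
$$\det\nabla^2\Psi_y=\sum_{B\subseteq[T],\ |B|\le n}(2/\rho^2)^{n-|B|}\,\Gamma_B\prod_{t\in B}\ell''(u_t),$$
where $\Gamma_B\le1$ is the Gram determinant of $(a_t)_{t\in B}$.

Fix $B$ with $|B|=j$. No feature depends on the labels of the last batch. So the likelihood factors of the last batch outside $B$ sum to $1$ over their labels.

Next, bound the product of the likelihood factors of the earlier batches outside $B$ by its supremum over $v\in\mathbb R^n$. For fixed labels on $B$, these rounds form a tree with at most $k-1$ batches of length at most $L$. By Theorem 1, the suprema sum to at most $2^j(L+1)^{n(k-1)}$ over all remaining labels.

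What is left is the integral
$$\int\Gamma_B\prod_{t\in B}(p\ell'')(u_t)\,e^{-\|v\|^2/\rho^2}dv\le\Gamma_B^{1/2}\Big(\int p\ell''\Big)^j(\pi\rho^2)^{(n-j)/2}\le C\rho^{n-j}.$$
To see this when $\Gamma_B>0$, use $(u_t)_{t\in B}$ as coordinates on the span of the $a_t$, and keep the Gaussian factor only on the orthogonal complement. Summing over $B$ gives
$$D\le C\sum_{j\le n}T^j\rho^{j-n}(L+1)^{n(k-1)}\lesssim Q^n.\qquad∎$$

#### 3.4.2 The radial direction

Put $n=d-1$ and enlarge the ball of weights to the cube $[-R,R]^d$. For each $y$, let $w(y)$ maximize $P_w(y)$ on the cube. Write $M(y)$ for the maximum and $\rho(y)=\|w(y)\|_\infty$. Define
$$g_y(\rho)=\max_{\|w\|_\infty=\rho}P_w(y).$$
Applying Lemma 12 to the $2d$ faces of a cube gives, for $\rho\ge\frac12$,
$$\sum_yg_y(\rho)\le C(\rho\sqrt T)^n\ \text{ on every tree},\qquad\sum_yg_y(\rho)\lesssim G(\rho)^n\ \text{ for batches}.\tag{7}$$

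The sequences with $\rho(y)\le1$ contribute at most $CT^{d/2}$, by Lemma 12 in dimension $d$. Those with $\rho(y)=R$ are bounded by (7). Both contributions are within the claimed bounds, since $G$ is nondecreasing and $G(1)=\sqrt L$. All sums below run over the remaining sequences, for which $1<\rho(y)<R$.

For such a sequence put $u_t=y_t\langle w(y),x_t\rangle$ and
$$\nu(y)=1+\sum_{t:\,u_t>0}\frac{u_t}{1+u_t^2}\le1+T.$$
The function $\phi(a)=\sum_t\ell(au_t)$ has $\phi'(1)=0$. With Lemma 10 this gives
$$\sum_{u_t<0}|u_t\ell'(u_t)|=\sum_{u_t>0}|u_t\ell'(u_t)|\le C\nu.$$

Let $a\in[\frac12,1]$. For $u>0$, Lemma 10 gives $u^2\ell''(au)\le Cu/(1+u^2)$. For $u<0$, (P) and convexity give $u^2\ell''(au)\le C|u\ell'(u)|$. Hence $\phi''(a)\le C\nu$, and therefore
$$P_{aw(y)}(y)\ge cM(y)\qquad\text{for }a\in J_y=\Big(1-\frac1{2\sqrt{\nu(y)}},\,1\Big).\tag{8}$$
In particular,
$$\frac{M(y)}{\sqrt{\nu(y)}}\le C\int_{\rho(y)/2}^{\rho(y)}g_y(\rho)\frac{d\rho}\rho.\tag{9}$$
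On any tree, (7) and (9) give
$$\sum M(y)\le C\sqrt T\int_{1/2}^R(\rho\sqrt T)^n\frac{d\rho}\rho\le CT^{d/2}R^n.$$
This is the first claim of Proposition 7. For batches we split the sequences into two ranges.

**A: The case $\rho(y)\le Q$.** The function $G(\rho)/\sqrt\rho$ is nondecreasing on $(0,Q]$. By (7) and (9), the contribution of these sequences is
$$\lesssim\sqrt L\int_{1/2}^{\min\{R,Q\}}G(\rho)^n\frac{d\rho}\rho\le2\sqrt L\,G(R)^n\le2G(R)^nG(\Lambda).$$

**B: The case $\rho(y)>Q$.** Here $R>Q$, so $G(R)=Q$. From (7) and (9),
$$\sum M(y)/\sqrt{\nu(y)}\lesssim Q^n\Lambda.\tag{10}$$
We claim the complementary estimate
$$\sum M(y)\sqrt{\nu(y)}\lesssim Q^d.\tag{11}$$

To prove it, take the variables $Z_t$ of Section 3.1 and independent standard Cauchy variables $Z'_t$. Count the pairs $(y,y')$ such that, for some $w\in K(y)$, the sequence $y'$ is the sign pattern of $(\langle w,x_t(y)\rangle+Z_t')_t$. Each batch adds $2L$ affine functions determined by the earlier labels. So there are at most $\binom{2L}{\le d}^k\lesssim Q^d$ pairs.

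Now fix $y$. By (4), the expected number of its partners $y'$ is at least $M(y)$.

For each $t$ with $u_t>0$, the function $a\mapsto\langle aw(y),x_t\rangle+Z_t'$ changes sign at a random point $a_t$. These points are almost surely distinct and are independent of $K(y)$. On $J_y$, the point $a_t$ has density
$$\frac{u_t}{\pi(1+a^2u_t^2)}\ge\frac{u_t}{\pi(1+u_t^2)}.$$
The set $\{a\in J_y:aw(y)\in K(y)\}$ is an open interval, and each $a_t$ inside it creates a new partner. By (4) and (8), the expected number of partners is at least $cM(y)(\nu-1)/\sqrt\nu$. The two lower bounds together give $cM(y)\sqrt\nu$, which proves (11).

We now bound $\sum M(y)$ in three ways. We use (10) with $\nu\lesssim L$, then (10) and (11) with Cauchy–Schwarz, and then (11) with $\nu\ge1$. The result is
$$\sum M(y)\lesssim Q^n\min\{\Lambda\sqrt L,\ \sqrt{\Lambda Q},\ Q\}=G(R)^nG(\Lambda).\qquad∎$$

### 3.5 Proof of Proposition 8

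Let $G_m$ denote the function $G$ with $m$ in place of $L$. The following search lemma is proved in Appendix A.

**Lemma 13.** *Let $c_0>0$, $D\ge1$ and $k,m\ge1$. There is a finite set $F\subset[0,D]$ with $|F|\ge C(c_0)^{-k}G_m(D)$ that has the following property. Let $\psi:\mathbb R\to(0,1)$ be a known increasing $C^1$ function with $\psi'\ge c_0$ on $[-1,1]$. Suppose that each query $b\in[0,D]$ is independently answered $+1$ with probability $\psi(\lambda-b)$. Then $k$ batches of $m$ queries identify every $\lambda\in F$ with probability at least $2^{-k}$. The queries of the first batch do not depend on $\psi$.*

If $L<d$, the proposition follows from $S\ge1$ and $Q\lesssim1$. Otherwise let $m=\lfloor L/d\rfloor$, so that $G_m\gtrsim G$. In every batch, reserve $m$ rounds for each of $d$ parameters, and use the zero feature in unused rounds. The weights are
$$w=\rho\,(\theta_1,\dots,\theta_{d-1},1),\qquad\theta_j\in[0,1],\qquad\rho=\frac{R_0e^{\lambda}}{e\sqrt d},\qquad\lambda\in[0,\Lambda],$$
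where $R_0=\min\{R,Q\}$. They satisfy $\|w\|\le R$.

The feature $e^{-b}e_d/R_0$ is a query about $\lambda$, with $\psi(u)=p(e^{u-1}/\sqrt d)$. By Lemma 13, we can identify $\lambda$ within a set of $\gtrsim G(\Lambda)$ values with probability at least $2^{-k}$.

For $\theta_j$ we use the features $(e_j-ze_d)/\sqrt2$ with $z\in[0,1]$. They produce the label $+1$ with probability $p(\rho(\theta_j-z)/\sqrt2)$.

**A: The case $R\le Q$.** Here $\Lambda=1$, and $G_m(1)=\sqrt m$ for every $k$. So we may identify $\lambda$ from the first batch alone, by Lemma 13 with one batch.

Apply Lemma 13 to $R\theta_j\in[0,R]$, with $\psi(u)=p(\rho u/(\sqrt2R))$. The constant $c_0$ is uniform, since $1/(e\sqrt d)\le\rho/R\le1/\sqrt d$. The function $\psi$ is needed only after the first batch, and at that point we substitute the decoded value of $\rho$. Given that this value is correct, each $\theta_j$ is identified within a set of $\gtrsim G(R)$ values with probability at least $2^{-k}$.

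**B: The case $R>Q$.** Let $\theta_j$ range over the $m^k\gtrsim Q$ points $(i-\frac12)m^{-k}$, $1\le i\le m^k$. Read one base-$m$ digit per batch, by querying the $m-1$ division points of the current interval. This does not require knowing $\rho$.

The query points are distinct multiples of $m^{-k}$, and $\rho m^{-k}\ge1/(e\sqrt d)$. Hence all answers in a batch have the sign of $\theta_j-z$ with probability at least
$$\prod_{i\ge1}p\big(c(i-\tfrac12)\big)^2.$$
This is a positive constant by Lemma 10. So $\theta_j$ is identified with probability at least $c^k$.

In both cases the searches use disjoint rounds, so their success probabilities multiply. We have a set of $\gtrsim G(R)^{d-1}G(\Lambda)$ weights, each decoded with probability at least $c^k$. Inequality (3) completes the proof. ∎

## AI disclosure

This paper, including its proofs, was written by Claude, an AI model made by Anthropic. It has not been independently refereed.

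## A Proofs of Lemmas 10, 11 and 13

**Proof of Lemma 10.** The function $\ell$ is convex and nonincreasing, and it tends to $0$ at $+\infty$. Since $\ell(0)=\log2$, we have $c_1=-\ell'(0)>0$. Thus $\ell'\le-c_1$ on the negative axis. This gives $p(-u)\le e^{-c_1u}$ for $u\ge0$. It also gives $p'>0$ on the negative axis, and hence everywhere because $p'$ is even.

Since $\ell''$ is bounded, $|\ell'(u)|\le C(1+|u|)$. So $p'=-p\ell'$ and $p''=p(\ell'^2-\ell'')$ decay exponentially at $-\infty$. By symmetry they also do so at $+\infty$. There $p\ge\frac12$, so $\ell'$ and $\ell''$ decay exponentially as well. The integrability of $p\ell''$ follows. ∎

**Proof of Lemma 11.** Let $v^*$ minimize $\Psi$, and let $\Omega=\{\Psi\le\Psi(v^*)+1\}$. On $\Omega$ we have $f\ge e^{-1}\max f$. It therefore suffices to bound $\operatorname{Vol}(\Omega)\int_\Omega\det\nabla^2\Psi$ below by a positive constant.

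This product is invariant under affine changes of variable. By John's theorem we may assume that $\Omega$ contains the unit ball and lies in the ball of radius $n$. If $\|z\|<1/(2n)$, the function $\Psi(v)-\langle z,v\rangle$ is larger on $\partial\Omega$ than at $v^*$. It then has an interior minimum, so $z\in\nabla\Psi(\Omega)$. Hence $\int_\Omega\det\nabla^2\Psi=\operatorname{Vol}(\nabla\Psi(\Omega))$ is at least the volume of a ball of radius $1/(2n)$. ∎

**Proof of Lemma 13.** We first analyze one batch. Suppose that $\lambda$ lies in a known interval of length $E\ge1$, which we translate to $[0,E]$. Put $\Delta=E/m$, and query $b_i=i\Delta$ for $1\le i\le m$. Let $\eta=H\max\{\Delta,\sqrt\Delta\}$, where $H\ge2$ is a constant. The *candidates* are the multiples of $\eta$ in $[0,E]$. Let $\hat g$ be a candidate of largest likelihood.

Take candidates $g<g'$ at distance $\delta=j\eta$. Choose an interval of length $\max\{1,\delta\}$ that lies in $[0,E]$ and contains $[g,g']$. It contains at least $\max\{1,\delta\}/(2\Delta)$ queries. At each of them, $\psi(g'-b_i)-\psi(g-b_i)\ge c_0\min\{1,\delta\}$. Thus
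$$\sum_i\big(\psi(g'-b_i)-\psi(g-b_i)\big)^2\ge\frac{c_0^2\min\{\delta,\delta^2\}}{2\Delta}\ge\frac{c_0^2Hj}2.$$
The Hellinger affinity of Bernoulli laws with means $a,a'$ is at most $e^{-(a-a')^2/2}$. So under $g$, the probability that $g'$ has likelihood at least that of $g$ is at most $e^{-c_0^2Hj/4}$.

This event is increasing in the answers, and the answers are stochastically increasing in $\lambda$. The same bound therefore holds under every $\lambda\le g$. Apply it with $g$ the smallest candidate that is at least $\lambda$, if there is one, and argue symmetrically below $\lambda$. Summing over $j\ge1$, and taking $H=H(c_0)$ large, gives
$$\mathbb P(|\hat g-\lambda|\le\eta)\ge\tfrac12.$$

Now iterate. The next interval is a subinterval of $[0,E]$ of length $\min\{E,\max\{1,2\eta\}\}$ that contains $[\hat g-\eta,\hat g+\eta]\cap[0,E]$. Its length is at most $2H\max\{E/m,1\}$. After $k-1$ batches the length is at most $(2H)^{k-1}\max\{Dm^{1-k},1\}$. With probability at least $2^{-k}$ all batches succeed, and the final error is then at most
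$$(2H)^k\max\{Dm^{-k},\ (Dm^{-k})^{1/2},\ m^{-1/2}\}=(2H)^kD/G_m(D).$$
Let $F$ consist of the multiples of three times this number in $[0,D]$, and decode to the nearest point of $F$. ∎

## B Proofs of Corollaries 4 and 5

**Proof of Corollary 4.** Table 1 follows from Theorem 3, because for $a\ge0$
$$\frac{\log G(T^a)}{\log T}\to\min\Big\{a+\frac12,\ \frac{a+k}2,\ k\Big\}.$$

Every tree for a sliding window of length $L$ is also a tree for batches of length $L$. Conversely, the horizon $T=kL$ has room for $k$ segments of length $\lfloor L/k\rfloor$, separated by $L-1$ rounds with zero features. Under the sliding window, each segment may depend on all earlier segments. For fixed $k$, replacing $L$ by $\lfloor L/k\rfloor$ changes the formula of Theorem 3 by $O(1)$. This proves (i).

The upper bound in (ii) is the first part of Proposition 7. For the lower bound, use $k'=\lceil\alpha\rceil+2$ batches of length $L'=\lfloor T/k'\rfloor$. For large $T$ we have $R\le L'^{\,k'-1}$, so Theorem 3 gives $\frac d2\log T+(d-1)\log R-O(1)$.

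If $R\le Q$, the saving from $k$ batches is
$$\tfrac{d-1}2\log\max\{1,R/L^{k-1}\}+O(1).$$
If $R>Q$, it is at least $\frac{d-1}2\log L+(d-1)(\Lambda-1)-\log\Lambda-O(1)$, which tends to infinity. This proves the last assertion. ∎

**Proof of Corollary 5.** An admissible set has at most $d\lceil T/L\rceil$ elements. The two bounds now follow from (2) and Theorem 1.

Write $N_d(T,L)$ for the count $N_d(s)$. The recurrence $N_1(T,L)=N_1(T-1,L)+N_1(T-L,L)$ has growth rate $\lambda_L>1$, where $\lambda_L^{L-1}(\lambda_L-1)=1$. This equation gives
$$L\log\lambda_L=\log L-\log\log L+o(1).$$
Taking every $d$th element splits an admissible set into $d$ sets whose gaps are at least $L$. Conversely, choosing one such set inside each residue class modulo $d$ produces an admissible union. Hence
$$N_1(\lfloor T/d\rfloor,\lceil L/d\rceil)^d\le N_d(T,L)\le N_1(T,L)^d.$$
Both sides have exponential growth rate $\frac dL(\log L-\log\log L+O(1))$ in $T$. ∎
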